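\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{prop}{Proposition}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{A Short Proof of the Guarantees for Complete\\ Spectrum Coordination in Multi-level\\ Energy Efficient Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish transmitters with at least as many carriers as users can avoid interference by picking carriers one after another. Wiecek, Haddad, Habachi and Hayel proposed an algorithm that selects the order of these picks. Their main theorem bounds the loss in energy efficiency and the distance from equilibrium. It also asserts that the output is the best coordinated $\epsilon$-equilibrium for some channel with the same sorted gain ratios as the given one. This paper gives a short, self-contained proof of the whole theorem. The bounds follow from one inequality and one count. For the optimality claim, we rearrange the gains so that every player finds a best carrier free. This needs no analysis of the accuracy of the algorithm, and works for every value of its tolerance. We also treat the worst-case channel used in the original proof. There, a brief exchange argument shows that, for small tolerance, the output has the smallest $\epsilon$ among the coordinated power controls in which each player uses one carrier at the energy-optimal SINR.
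\end{abstract}

\begin{IEEEkeywords}
Spectrum coordination, energy efficiency, hierarchical game, approximate equilibrium.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A transmitter that maximizes the number of bits delivered per joule needs only one carrier \cite{meshkati}. When carriers are at least as numerous as users, each user can therefore have a carrier of his own. The difficulty is that users who choose late may be left with poor carriers, and may prefer to intrude on an occupied one.

Wiecek \emph{et al.} \cite{source} address this with the $\delta$-Optimal Complete Spectrum Coordination ($\delta$-OCSC) Algorithm, which orders the users according to how many good carriers each has. Their main result \cite[Prop.~3]{source} consists of four guarantees and a final optimality claim. Our purpose is to prove it more simply.

\section*{Related Work}

The energy efficient power control game goes back to Goodman and Mandayam \cite{goodman}. Meshkati \emph{et al.} \cite{meshkati} extended it to several carriers, and inequality (\ref{eq:key}) below is the computation behind their Proposition~1. The hierarchical game with two users and two carriers is analyzed in \cite{two-user}, where the threshold $1/(1+\gamma^*)$ already appears.

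The only earlier proof of the theorem that we know is the one in \cite{source}. It uses a best-response characterization, an intermediate proposition with two corollaries, and two arguments by contradiction. The second of these proves the optimality claim on a channel where all players rank the carriers alike. It takes for granted that the algorithm finds a suitable ordering whenever one exists. We keep two ideas of \cite{source}: the count of free carriers, and the fact that intruding on a carrier costs a factor $1+\gamma^*$.

The rule by which the algorithm fills its slots is the textbook rule for unit-time jobs with deadlines \cite[Problem~16-4]{clrs}. The exchange argument in Appendix~\ref{app:aligned} is the standard one for that rule.

\section*{Contributions}

\begin{itemize}
\item We obtain the approximate and the exact equilibrium statements together, from one bound on an arbitrary deviation. No best response is computed, and the constant $\epsilon$ improves.
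\item We prove the optimality claim with a different channel, on which every player attains his largest possible utility. This removes the longest step of the original proof and the need for $\delta$ to be small.
\item The channel of \cite{source} also shows that the algorithm is tight in the worst case. So that this information is not lost, we prove it separately, with the restrictions that it needs. The proof of the theorem does not depend on it.
\end{itemize}

Sec.~\ref{sec:model} and Sec.~\ref{sec:game} set up the model and the game. Sec.~\ref{sec:alg} recalls the algorithm and states the results, Sec.~\ref{sec:ex} gives two examples, and Sec.~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{System Model and Problem Statement}\label{sec:model}

\subsection{System Model and Notations}

There are $N$ players, ordered in a hierarchy, and $K\ge N$ carriers. On carrier $k$, player $n$ has gain $g_n^k>0$ and spends power $p_n^k\ge0$. With noise variance $\sigma^2$, his signal-to-interference-plus-noise ratio (SINR) is
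\begin{equation}\label{eq:sinr}
\gamma_n^k=\frac{g_n^kp_n^k}{\sigma^2(1+I_n^k)},\qquad
I_n^k=\frac1{\sigma^2}\sum_{m\text{ before }n}g_m^kp_m^k .
\end{equation}
All statements and proofs below remain valid if the sum runs over all $m\neq n$.

Let $\rho_n^k=g_n^k/\max_j g_n^j$, and let
$1=\rho_n(1)\ge\dots\ge\rho_n(K)$
be the same ratios in decreasing order.

\subsection{Network energy efficiency analysis}

A player with transmission rate $R_n>0$ has utility
\begin{equation}\label{eq:util}
u_n=R_n\,\frac{\sum_k f(\gamma_n^k)}{\sum_k p_n^k},
\end{equation}
with $u_n=0$ if he is silent. The packet success rate $f:[0,\infty)\to[0,1]$ is increasing, differentiable and S-shaped (convex, then concave), with $f(0)=0$. As in \cite{source}, $\gamma^*$ is the unique positive solution of $xf'(x)=f(x)$.

The quotient $f(x)/x$ is nondecreasing where $f$ is convex and tends to $0$ at infinity, so it is largest at its critical point $\gamma^*$. Thus $f(x)\le cx$ with $c=f(\gamma^*)/\gamma^*$. Put
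$$U_n=\frac{cR_n}{\sigma^2}\max_k g_n^k,\qquad v_n=\frac{u_n}{U_n},\qquad \theta=\frac1{1+\gamma^*}.$$
Inserting $f(x)\le cx$ in (\ref{eq:util}) bounds $v_n$ by the average of the numbers $\rho_n^k/(1+I_n^k)$ with weights $p_n^k$. Hence a player who is not silent has
\begin{equation}\label{eq:key}
v_n\le\max_{k:\,p_n^k>0}\ \frac{\rho_n^k}{1+I_n^k},
\end{equation}
with equality if he uses a single carrier at SINR $\gamma^*$. In particular $v_n\le1$, and $U_n$ is the largest utility that player $n$ can obtain.

\section{The multi-level game theoretic formulation}\label{sec:game}

A \emph{power control} specifies all the powers $p_n^k$. It is \emph{coordinated} (it has complete spectrum coordination) if no carrier is used by two players.

For $\epsilon\ge0$, a power control is an \emph{$\epsilon$-equilibrium} if no player can obtain more than $1+\epsilon$ times his current utility by changing his own powers. This relative notion is the one implicit in \cite{source}. An \emph{equilibrium} is a $0$-equilibrium. Under (\ref{eq:sinr}) a player's utility does not depend on his followers, so it does not matter whether they react to his deviation.

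The \emph{social optimum} is the supremum of $\sum_n u_n$ over all power controls.

\section{Spectrum Coordination Algorithms}\label{sec:alg}

We restate the two procedures of \cite{source}. The first assigns carriers according to an ordering $\pi$ of the players, which serves as the hierarchy.

\begin{algorithm}\label{alg:csc}
For $i=1,\dots,N$, player $n=\pi(i)$ takes a carrier $k$ of largest gain $g_n^k$ among those still free. He transmits on it alone, with power $\gamma^*\sigma^2/g_n^k$.
\end{algorithm}

Ties are left unspecified in \cite{source}. We allow any fixed rule that does not consult the gains of later players, such as taking the lowest index.

\subsection{The $\delta$-OCSC Algorithm}

The second procedure selects the ordering by bisection, with a tolerance $\delta>0$.

\begin{algorithm}\label{alg:order}
Initially $\alpha^*=0$, $\overline\alpha=1$ and $\pi^*=(1,\dots,N)$. While $\overline\alpha-\alpha^*\ge\delta$ and $\alpha^*\le\theta$, run the following trial at level $a=(\alpha^*+\overline\alpha)/2$.
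\begin{enumerate}
\item Start with empty slots $1,\dots,K$. For $n=1,\dots,N$, put player $n$ in the highest-numbered empty slot $l$ with $\rho_n(l)\ge a$.
\item If some player finds no such slot, reject the level and set $\overline\alpha=a$.
\item Otherwise accept the level, set $\alpha^*=a$, and let $\pi^*$ list the players by increasing slot number.
\end{enumerate}
\end{algorithm}

Each trial halves $\overline\alpha-\alpha^*$, so the procedure stops.\footnote{In \cite{source} the symbol $\alpha^*$ also denotes the trial level. The value meant in the theorem, and used in its proof, is the last accepted level (written $\underline\alpha$ there), or $0$ if none is accepted.} The $\delta$-OCSC Algorithm runs Algorithm~\ref{alg:order} and then Algorithm~\ref{alg:csc} with $\pi=\pi^*$. We call the resulting power control the \emph{output}. The next statement is \cite[Prop.~3]{source}, slightly strengthened.

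\begin{prop}\label{prop:main}
For every $\delta>0$, the output has the following properties.
\begin{enumerate}
\item Every player $n$ has utility at least $\alpha^*U_n$.
\item It is an $\epsilon$-equilibrium for $\epsilon=\max\{0,\theta/\alpha^*-1\}$, and hence for $\epsilon=(1-\alpha^*)/\alpha^*$. (This is void if $\alpha^*=0$.)
\item Its total utility is at least $\alpha^*$ times the social optimum.
\item If $\alpha^*\ge1/(1+\gamma^*)$, it is an equilibrium.
\end{enumerate}
Moreover, there are gains $\tilde g_n^k$ with the same values $\rho_n(l)$ for which the output is the best coordinated $\epsilon$-equilibrium: it has $\epsilon=0$, and no power control gives any player a larger utility.
\end{prop}

See Appendix~\ref{app:main} for the proof.

\subsection{The Worst-case Channel}

Call the gains \emph{aligned} if $\rho_n^k=\rho_n(k)$ for all $n$ and $k$, so that all players rank the carriers alike. Sorting each player's gains produces an aligned channel with the same values $\rho_n(l)$. This is the channel used in \cite{source}. Let $\Delta$ be the least positive difference between two of the $NK$ numbers $\rho_n(l)$, or $1$ if they are all equal.

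\begin{prop}\label{prop:aligned}
Suppose that the gains are aligned.
\begin{enumerate}
\item If $\alpha^*\le\theta$, every coordinated power control has $\min_n v_n<\alpha^*+\delta$.
\item If $\alpha^*\le\theta$ and $\delta\le\Delta$, the output maximizes $\min_n v_n$ among coordinated power controls.
\item If $\delta\le\Delta$, the output has the smallest $\epsilon$ among coordinated power controls, under any hierarchy, in which each player uses one carrier at SINR $\gamma^*$.
\end{enumerate}
\end{prop}

See Appendix~\ref{app:aligned} for the proof. Part 1) is the inequality at which the argument of \cite{source} aims. Part 3) covers Algorithm~\ref{alg:csc} with every possible ordering, so no other way of selecting the ordering does better on this channel.

\section{Illustrative Examples}\label{sec:ex}

Part 1) of Proposition~\ref{prop:aligned} needs the hypothesis $\alpha^*\le\theta$. Take $N=K=1$, $\gamma^*>1$ and $\delta<1/2$. Algorithm~\ref{alg:order} stops at $\alpha^*=1/2$, while the only player has $v_1=1$.

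Part 3) does not extend to arbitrary powers. Take $N=K=2$ and give both players the gains $(1,t)$ with $t<\theta$. The smallest $\epsilon$ for the output is $\theta/t-1>0$. Now let the leader deter the follower, as in \cite{two-user}, by raising his SINR to a value $x$ slightly above $\gamma^*$. By (\ref{eq:key}), the smallest $\epsilon$ becomes
$$\max\Big\{\frac{cx}{f(x)},\ \frac1{(1+x)t}\Big\}-1<\frac\theta t-1 .$$
The channel of Proposition~\ref{prop:main} needs no restriction on the powers. In this example it has the gains $(1,t)$ and $(t,1)$.

\section{Conclusion}\label{sec:conc}

The theorem of \cite{source} rests on three facts. The $i$-th player finds one of his $i$ best carriers free, intruding on a predecessor costs a factor $1+\gamma^*$, and the ordering depends only on the sorted gain ratios. The accuracy of the bisection matters only for tightness on the aligned channel, where it reduces to a classical scheduling argument.

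\appendix

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\begin{proof}
Let $n=\pi^*(i)$, and let $r_n$ be the ratio $\rho_n^k$ of the carrier he takes. By the equality case of (\ref{eq:key}), the output has $v_n=r_n$.

If $\alpha^*>0$, his slot in the last accepted trial has number at least $i$, so he has at least $i$ carriers of ratio at least $\alpha^*$. His predecessors take only $i-1$ carriers. Hence $r_n\ge\alpha^*$, which is trivially true for $\alpha^*=0$ as well. This is 1). Summing over $n$ gives 3), since the social optimum is at most $\sum_nU_n$.

A carrier taken by a predecessor of $n$ has $I_n^k=\gamma^*$. Any other carrier was free when $n$ chose, so it has $\rho_n^k\le r_n$. By (\ref{eq:key}), every deviation of player $n$ therefore yields
\begin{equation}\label{eq:dev}
v_n\le\max\{\theta,r_n\}.
\end{equation}
For $\alpha^*>0$ he thus gains at most a factor $\max\{\theta/\alpha^*,1\}\le1/\alpha^*$. This gives 2) and 4).

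Finally, permuting a player's gains among the carriers leaves the values $\rho_n(l)$ unchanged, and hence also $\pi^*$. Run Algorithm~\ref{alg:csc} in the order $\pi^*$. Just before each player's turn, permute his gains so that a largest one lies on a free carrier, which exists because $K\ge N$. This does not affect earlier choices. For the resulting gains $\tilde g_n^k$, the output has $v_n=1$ for all $n$, and no power control can give any player more.
\end{proof}

\subsection{Proof of Proposition \ref{prop:aligned}}\label{app:aligned}

\begin{proof}
If $\alpha^*>\theta$, only 3) is at issue, and the output has $\epsilon=0$ by Proposition~\ref{prop:main}. So let $\alpha^*\le\theta$. Then Algorithm~\ref{alg:order} stops with $\overline\alpha<\alpha^*+\delta$.

Let $q$ be a coordinated power control. We may assume that nobody is silent, since otherwise $\min_nv_n(q)=0$ and $q$ is excluded from 3). By (\ref{eq:key}) and alignment, there are distinct carriers $s(1),\dots,s(N)$ with $v_n(q)\le\rho_n(s(n))$. Put $b=\min_n\rho_n(s(n))$, so that $\min_nv_n(q)\le b$.

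We claim that every trial at a level $a\le b$ is accepted. Call a placement of all the players in distinct slots \emph{valid} if the slot $l$ of each player $n$ satisfies $\rho_n(l)\ge a$. The placement $s$ is valid. Suppose that a valid placement agrees with the trial on players $1,\dots,n-1$ and puts $n$ in slot $j$. Then $j$ is empty when the trial reaches $n$, so the trial puts $n$ in some slot $l\ge j$. Exchange the contents of slots $j$ and $l$ in the placement. It stays valid, because a displaced player moves to a lower-numbered slot, and it now agrees with the trial on players $1,\dots,n$. The claim follows by induction.

Since $\overline\alpha$ is either $1$ or a rejected level, we get
$$b\le\overline\alpha<\alpha^*+\delta,$$
which is 1).

Now let $\delta\le\Delta$, and let $r=\min_nr_n\ge\alpha^*$, with $r_n$ as in Appendix~\ref{app:main}. Both $b$ and $r$ are among the numbers $\rho_n(l)$, and $b<r+\Delta$. Hence $b\le r$, which is 2).

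For 3), suppose also that each player in $q$ uses one carrier at SINR $\gamma^*$, so that $I_n^k\le\gamma^*$ for all $n$ and $k$. Some player has $v_n(q)\le r$, and he can obtain $v_n\ge\theta$ by using his best carrier at SINR $\gamma^*$. If $q$ is an $\epsilon$-equilibrium, then $1+\epsilon\ge\max\{\theta/r,1\}$. By (\ref{eq:dev}), the output is then an $\epsilon$-equilibrium too.
\end{proof}

\end{document}
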